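# The Price of Complexity in Bayesian Clustering with Additional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Additional data can improve a clustering, but the model must be enlarged to accept them. If the enlargement has a fixed dimension, the number of new parameters cancels from the asymptotic error, and the trade-off cannot be seen. This paper lets the additional data carry $d$ new Gaussian features, where $d$ grows with the sample size $n$, so that the new cluster centers need not be consistently estimable. We prove that the fixed-dimensional error formula remains exact after one substitution: the Gram matrix of the true centers is replaced by that of their posterior means. A hierarchical prior attains this error for $d=O(n)$, and no method does better in the local minimax sense. An independent Gaussian prior, in contrast, can make the same data harmful when $d$ is of order $\sqrt n$. The proofs rest on a semiparametric likelihood expansion that requires neither consistency for the nuisance parameter nor a bound on its dimension.

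## 1 Introduction

A mixture model describes each data point by an observable position and a latent label, and clustering is the estimation of the labels. Yamazaki (2014) measured its accuracy by the Kullback–Leibler divergence between the true and the estimated distributions of the labels. In a regular model, the Bayesian error has order $1/n$, with a coefficient given by two Fisher information matrices.

Yamazaki (2016) asked whether the benefit of an additional data set outweighs the cost of the larger model that it requires, and derived the error when all dimensions are fixed. In that formula, the additional data add the same positive semidefinite matrix to both Fisher matrices, which can never increase the error. To see how much complexity the data can pay for, the complexity has to grow with the sample size.

Existing theory does not cover this situation. Semiparametric Bernstein–von Mises theorems allow a large nuisance parameter, but they rely on concentration of its posterior (Bickel and Kleijn, 2012; Castillo, 2012; for mixtures, see Gassiat et al., 2018). This fails when the dimension is proportional to $n$. In that regime, the leading term of the free energy is known (Miolane, 2017; Lelarge and Miolane, 2019; Reeves, 2020). However, this term has order $n$, whereas the clustering error is determined by a difference of order one between two free energies.

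We solve the problem for additional data with new features, which is Example 5 of Yamazaki (2016), taking the features to be Gaussian. The cost of complexity is described by one $K\times K$ matrix, where $K$ is the number of clusters. This matrix records how much of the new cluster centers can be learned. We determine the optimal error in terms of it, compute it when $d/n$ has a limit, and find the dimension at which a conventional prior makes the data harmful.

Section 2 reviews Bayesian clustering, and Section 3 defines the additional data. Section 4 states and proves the results. Sections 5 and 6 contain a discussion and the conclusion.

## 2 Bayesian Clustering

Consider the model
$$p(x,y|w)=a_yf(x|b_y)>0,\qquad y\in\{1,\dots,K\},\quad K\ge2,$$
where $w\in W$ collects the mixing ratios and the component parameters. The initial data $(X^n,Y^n)$ are i.i.d. from $q(x,y)=p(x,y|w^*)$, and only $X^n$ is observed. For a prior density $\varphi$, the Bayesian clustering and its error are
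$$p(Y^n|X^n)=\frac{\int\prod_ip(x_i,y_i|w)\varphi(w)dw}{\int\prod_ip(x_i|w)\varphi(w)dw},\qquad D(n)=\frac1nE\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}.\tag{1}$$

Let $I_{XY}$ and $I_X$ be the Fisher information matrices of $(x,y)$ and $x$ at $w^*$. Their difference $\Omega=I_{XY}-I_X$ is the information of $p(y|x,w)$, so it is positive semidefinite and nonzero. We assume the following throughout.

- **(A1)** $W$ is compact and convex, with $w^*$ in its interior. The function $\ln p(x,y|w)$ is $C^2$ in $w$. Its first two derivatives are bounded by some $M(x)\ge1$ with $\sup_wE_wM^4<\infty$.
- **(A2)** $I_X\succ0$, and $p(x|w)$ and $p(x|w^*)$ are different distributions for $w\ne w^*$.
- **(A3)** $\varphi$ is continuous and $\varphi(w^*)>0$.

Condition (A2) fixes the names of the labels, for example by ordering the components.

**Theorem 1 (Yamazaki, 2014).** *We have $D(n)=\Phi_0/n+o(1/n)$, where $\Phi_0=\frac12\ln\det[I_{XY}I_X^{-1}]$.*

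We write $e_k$ for the basis vectors of $\mathbb R^K$ and $|\cdot|$ for the Euclidean or Frobenius norm. Two bounded statistics will be used.

First, let $r(x)=E[e_y|x]$. By (A2) the true components are linearly independent, so $\phi=(E[rr^\top])^{-1}r$ is well defined. The matrix $N(w)=E_w[e_y\phi(x)^\top]$ is Lipschitz in $w$, and $N(w^*)=\mathrm{Id}$.

Second, there is a bounded vector $T(x)$ with $|E_wT-E_{w^*}T|\ge|w-w^*|$ on $W$. Up to scaling, a truncated score gives this near $w^*$, and finitely many indicator functions give it elsewhere by compactness.

## 3 Formal Definition of High-Dimensional Additional Data

### 3.1 Formulation of Data and Priors

The additional data set $D_a$ consists of $m=\lfloor\alpha n\rfloor$ unlabeled points $z_i=(x_i,x_i')$, independent of the initial data. Their density is
$$p(z|w,C)=\sum_{k=1}^Kp(x,k|w)\,\mathcal N(x'|Ce_k,\mathrm{Id}).$$
Here $x'\in\mathbb R^d$ with $d=d_n\ge K$, and the columns of the $d\times K$ matrix $C$ are the new cluster centers. The clustering $p(Y^n|X^n,D_a)$ and its error $D_a(n)$ are defined by (1), with $\varphi$ replaced by the posterior of $w$ given $D_a$.

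Write $C=U\Gamma^{1/2}$, where $\Gamma=C^\top C$ and $U^\top U=\mathrm{Id}$. Let $\pi_n$ be any law of $U$ that is invariant under right multiplication by orthogonal matrices. This amounts to an arbitrary prior on the subspace spanned by the centers. The true value $\theta^*=(w^*,\Gamma^*)$ of $\theta=(w,\Gamma)$ is fixed, with $\Gamma^*\succ0$, and errors are averaged over $U\sim\pi_n$.

We compare two priors.

- The *hierarchical prior* is $\varphi(w)\lambda(\Gamma)\pi_n(dU)$, where $\lambda$ is a fixed continuous density with $\lambda(\Gamma^*)>0$.
- The *independent prior* combines $\varphi(w)$ with i.i.d. $\mathcal N(0,\sigma^2)$ entries of $C$. In this case $\pi_n$ is uniform.

When $\pi_n$ is uniform, rotation invariance makes the error the same for every $U$. The results then hold for every fixed true $C$ with Gram matrix $\Gamma^*$, without averaging.

### 3.2 The Reduced Model

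For a $K\times K$ matrix $G\succeq0$, consider the model
$$p(x,t|w,B)=\sum_kp(x,k|w)\,\mathcal N(t|Be_k,\mathrm{Id}),\qquad t\in\mathbb R^K,\tag{2}$$
at the point $(w,B)=(w^*,G^{1/2})$. Let $s_w$ and $s_B$ be its scores. The efficient score $\tilde s_h$ is the residual of $h^\top s_w$ after projection on the span of $s_B$. The efficient information is defined by $h^\top\tilde I(G)h=E\tilde s_h^2$. In particular, $\tilde I(0)=I_X$ and $\tilde I(G)\succeq I_X$.

There is a $K\times K$ matrix $A(h)$, linear in $h$, such that
$$\tilde s_h=h^\top s_w+\langle G^{1/2}A(h),s_B\rangle .$$
This also holds for singular $G$. A perturbation of $B$ with columns orthogonal to the range of $G$ has a score that is linear in an independent centered part of $t$, so it does not enter the projection.

Define
$$J_X=I_X+\alpha\tilde I(G),\qquad J_{XY}=I_{XY}+\alpha\tilde I(G),\qquad \Phi_\alpha(G)=\tfrac12\ln\det[J_{XY}J_X^{-1}].$$
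For fixed $d$, the coefficient of the error in Yamazaki (2016) is $\Phi_\alpha(\Gamma^*)$. If the new features are discarded, it is $\Phi_\alpha(0)$.

**Lemma 2.** *If $0\preceq G\prec G'$, then $\Phi_\alpha(G')<\Phi_\alpha(G)<\Phi_0$.*

**Proof.** We have $2\Phi_\alpha(G)=\ln\det(\mathrm{Id}+\Omega^{1/2}J_X^{-1}\Omega^{1/2})$ and $J_X\succ I_X$. This gives the second inequality.

Put $V=G^{1/2}G'^{-1/2}$, a strict contraction, and let $\xi$ be standard Gaussian. The channel $t=Vt'+(\mathrm{Id}-VV^\top)^{1/2}\xi$ maps model (2) at $(w,B)$ to the same model at $(w,VB)$. It acts on scores by conditional expectation, so $\tilde I(G)\preceq\tilde I(G')$.

Suppose equality holds in a direction $h$. Then the efficient score at $G'$ is a function of $(x,t)$, and hence of $x$ alone. The corresponding derivative of the conditional density of $t'$ given $x$ therefore vanishes. Gaussian densities with distinct means and their first derivatives are linearly independent, so $h^\top\nabla p(y|x,w^*)=0$. Thus $\ker(J_X'-J_X)\subset\ker\Omega$, where $J_X'$ is formed with $G'$.

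If $\Phi_\alpha(G')=\Phi_\alpha(G)$, then $J_X^{-1}v=J_X'^{-1}v$ for all $v$ in the range of $\Omega$. This gives $J_X^{-1}v\in\ker\Omega$ and so $v^\top J_X^{-1}v=0$, contradicting $\Omega\neq0$. **(End of Proof)**

### 3.3 The Learned Gram Matrix

Let $z^j=(z_1,\dots,z_j)$, and let $\hat C_j=E[C|z^j]$ be computed under $\theta^*$ and $\pi_n$.

**Definition 3.** *A matrix $G\succeq0$ is the learned Gram matrix at $\alpha$ if, for almost every $\beta$ near $\alpha$, the matrices $\hat C_{\lfloor\beta n\rfloor}^\top\hat C_{\lfloor\beta n\rfloor}$ converge in probability to a constant $G(\beta)$, and*
$$|G(\beta)^{1/2}-G^{1/2}|=O(|\beta-\alpha|).$$

Once the limits exist, the last condition holds with $G=G(\alpha)$ at almost every $\alpha$. Indeed, $\hat C_j$ is a bounded martingale, so $G(\beta)$ is nondecreasing. Its square root is then nondecreasing as well, and hence differentiable almost everywhere.

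## 4 Effect of the Complexity on the Error

### 4.1 Asymptotic Forms of the Error

**Theorem 4.** *Let $G$ be the learned Gram matrix at $\alpha$.*

*(i) If $d=O(n)$, the hierarchical prior gives*
$$D_a(n)=\frac{\Phi_\alpha(G)}n+o\Big(\frac1n\Big).$$
*For each $R$, this holds uniformly over true parameters with $|\theta-\theta^*|\le R/\sqrt n$.*

*(ii) For any sequence $d_n$, the error $D'(n;\theta)$ of any clustering method $p'(Y^n|X^n,D_a)$ satisfies*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta^*|\le R/\sqrt n}nD'(n;\theta)\ge\Phi_\alpha(G).$$

To compute $G$, define the following functions, with expectations under (2) at $(w^*,G^{1/2})$:
$$\psi(G)=E\ln\sum_kr_k(x)\exp\big(t^\top G^{1/2}e_k-G_{kk}/2\big),\qquad P(G)=E\big[E[e_y|x,t]\,E[e_y|x,t]^\top\big].$$
Also put
$$\omega(G)=\ln\det(\mathrm{Id}-\Gamma^{*-1}G)+\operatorname{tr}\Gamma^{*-1}G.$$

**Theorem 5.** *Let $\pi_n$ be uniform and $d/n\to\delta$. For every $\alpha$, the learned Gram matrix is $\Gamma^*$ if $\delta=0$, and it is $0$ if $\delta=\infty$. If $0<\delta<\infty$, then for almost every $\alpha$ it exists and is the unique maximizer of*
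$$\Psi_\alpha(G)=\alpha\psi(G)+\frac\delta2\omega(G),\qquad 0\preceq G\prec\Gamma^*.$$
*In this case $(\Gamma^*-G)^{-1}=\Gamma^{*-1}+(\alpha/\delta)P(G)$, and*
$$\Phi_\alpha(\Gamma^*)<\Phi_\alpha(G)<\Phi_\alpha(0)<\Phi_0.\tag{3}$$

The independent prior behaves differently at a much smaller dimension.

**Theorem 6.** *Let $d/\sqrt n\to\kappa<\infty$. Form $A(h)$, $J_X$ and $J_{XY}$ at $G=\Gamma^*$, and define $\gamma$ by $\gamma^\top h=\operatorname{tr}A(h)$. The independent prior gives*
$$D_a(n)=\frac{\Phi_\alpha(\Gamma^*)+\kappa^2Q}n+o\Big(\frac1n\Big),\qquad Q=\tfrac12\gamma^\top(J_X^{-1}-J_{XY}^{-1})\gamma.$$
*If $\gamma\ne0$, then $Q>0$, and the coefficient exceeds $\Phi_0$ exactly when $\kappa^2>(\Phi_0-\Phi_\alpha(\Gamma^*))/Q$. For a mixture of two unit-variance Gaussians on the line, $\gamma\neq0$ whenever $\Gamma^*$ is a sufficiently small multiple of a given positive definite matrix.*

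The main tool is an expansion of the likelihood. For this, let $C$ have *any* law on $\{C\in\mathbb R^{d\times K}:|C|\le L\}$, where $L$ is fixed and both $d$ and the law may depend on $n$. For $u=(h_u,A_u)$, put
$$w_u=w^*+h_u/\sqrt n,\qquad C_u=C(\mathrm{Id}+A_u/\sqrt n).$$
Under $P_u$, we draw $C$ and then i.i.d. data from $p(z|w_u,C_u)$. Let $P_u^j$ be the law of $z^j$, and let $\ell_j(u)=\ln dP_u^j/dP_0^j$. Definition 3 is applied under $P_0$. Write $\bar h=(h,A(h))$.

**Theorem 7.** *Let $G$ be the learned Gram matrix at $\alpha$, and let $\tilde I=\tilde I(G)$. There are statistics $\Delta_n$ such that, for all fixed $u$ and $h$,*
$$\ell_m(u+\bar h)-\ell_m(u)=h^\top(\Delta_n-\alpha\tilde Ih_u)-\frac\alpha2h^\top\tilde Ih+o_P(1).$$
*Under $P_u$, $\Delta_n$ converges in law to $\mathcal N(\alpha\tilde Ih_u,\alpha\tilde I)$.*

### 4.2 Proof of Theorem 7

Local parameters range over a fixed bounded set, and $j\le2m$. Constants $c$ do not depend on $n$, $d$, or the number $\epsilon$ introduced below.

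Given $C$, the log likelihood ratio of $P_v$ to $P_u$ for the complete data $(C,z^j,y^j)$ is a sum of i.i.d. terms. By (A1), these have mean $O(|u-v|^2/n)$ and fourth moment $O(n^{-2})$ under $P_u$. Jensen's inequality gives
$$\mathrm{KL}(P_u^j\|P_v^j)\le c|u-v|^2,\qquad E_u\big[(\ell_m(u)-\ell_m(v))_+^4\big]\le c.\tag{4}$$
The first bound also holds for the complete data. The laws $P_u$ are thus mutually contiguous, and $o_P(1)$ has the same meaning under all of them.

Fix $h$. For a law $\nu$ of $C$ with mean $\bar C$, define
$$S_{v,\nu}(z)=\sqrt n\,\frac{\partial}{\partial s}\ln\int p(z|w_{v+s\bar h},C_{v+s\bar h})\,\nu(dC)\Big|_{s=0},$$
$$\chi(\nu)=\iint|C^\top C'-\bar C^\top\bar C|^2\,\nu(dC)\nu(dC').$$
Let $S^C$ denote $S_{0,\nu}$ when $\nu$ is the point mass at $C$. Let $\|\cdot\|_q$ be the supremum of the $L^q$ norms under the densities $p(z|w_u,C_u)$, over bounded $u$ and $|C|\le L$.

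**Lemma 8.** *We have $\|S_{v,\nu}\|_4\le c$ and $\|S^C-S^{C'}\|_2\le c|C-C'|$. If $n\to\infty$ and $\chi(\nu)\to0$, then $\|S_{v,\nu}-S^{\bar C}\|_2\to0$.*

**Proof.** Put $g(\zeta)=\exp(\zeta^\top x'-|\zeta|^2/2)$ and $\dot g(\zeta,\dot\zeta)=\dot\zeta^\top(x'-\zeta)g(\zeta)$. Let $F_k$ and $\dot F_k$ be the $\nu$-averages of $g(C_ve_k)$ and $\dot g(C_ve_k,CA(h)e_k)$. Then
$$S_{v,\nu}=\frac{\sum_kp(k|x,w_v)\,\{F_k\,h^\top\nabla\ln p(x,k|w_v)+\dot F_k\}}{\sum_kp(k|x,w_v)F_k}.$$
Thus $|S_{v,\nu}|\le|h|M+\sum_k|\dot F_k|/F_k$. By Jensen's inequality, each moment of $\dot F_k$ and $1/F_k$ is bounded independently of $d$. This proves the first claim.

The derivative of $S^C$ in a direction $\dot C$ is at most $c(M+|C^\top x'|)(|\dot C|+|\dot C^\top x'|)$ in absolute value. This proves the second claim.

For standard Gaussian $x'$,
$$Eg(\zeta)g(\zeta')=e^{\zeta^\top\zeta'},\qquad E\dot g(\zeta,\dot\zeta)\dot g(\zeta',\dot\zeta')=e^{\zeta^\top\zeta'}\big\{\dot\zeta^\top\dot\zeta'+(\dot\zeta^\top\zeta')(\zeta^\top\dot\zeta')\big\}.$$
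Expand the mean squares of $F_k-g(\bar Ce_k)$ and $\dot F_k-\dot g(\bar Ce_k,\bar CA(h)e_k)$. Up to $O(n^{-1/2})$, each is the average of a Lipschitz function evaluated at $C^\top C'$, $C^\top\bar C$ and $\bar C^\top\bar C$, with coefficients $1,-2,1$. Both therefore tend to zero with $\chi(\nu)$.

By the Cauchy–Schwarz inequality, the two differences also vanish in probability when $x'$ has a bounded mean. Hence $S_{v,\nu}-S^{\bar C}\to0$ in probability, uniformly over the densities in question. The fourth-moment bound gives convergence in $L^2$. **(End of Proof)**

We now randomize the sample size. Fix a small $\epsilon>0$ and let $\tau=\lfloor\beta n\rfloor$. Here $\beta$ is independent of everything else and uniform on either the left window $(\alpha-2\epsilon,\alpha-\epsilon)$ or the right window $(\alpha+\epsilon,\alpha+2\epsilon)$.

Let $\nu_v$ be the law of $C$ given $z^\tau$ under $P_v$, with mean $\bar C_v$. Let $\bar p_v$ be the corresponding predictive density of $z_{\tau+1}$, and write $S_v=S_{v,\nu_v}$. Put $H_{uv}^2=\int(\sqrt{\bar p_u}-\sqrt{\bar p_v})^2$. The chain rule for the divergence and (4) give
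$$E_uH_{uv}^2\le\frac c{\epsilon n}.\tag{5}$$
For any function $F$, the Cauchy–Schwarz inequality gives
$$\Big|\int F(\bar p_u-\bar p_v)\Big|\le2\|F\|_2H_{uv}.\tag{6}$$

**Lemma 9.** *For fixed $u$ and $v$, we have $\|S_v-S^{\hat C_\tau}\|_2=o_P(1)$. Moreover,*
$$Z_{uv}=\sqrt n\int S_v\bar p_u+h^\top\tilde I(h_v-h_u)$$
*satisfies $E_uZ_{uv}^2\le c/\epsilon$ and $\limsup_nE_u|Z_{uv}|\le c\sqrt\epsilon$.*

**Proof.** Let $l=\lceil n^{3/4}\rceil$. Orthogonality of martingale increments gives
$$E_0|\hat C_{\tau\pm l}-\hat C_\tau|^2\le\frac{lL^2}{\epsilon n}\to0.\tag{7}$$

Let $V$ be a bounded $d\times K$ matrix determined by $z^j$ and independent randomness. Under $P_v$, the statistic $l^{-1}\sum_{i=j+1}^{j+l}V^\top x_i'\phi(x_i)^\top$ estimates $V^\top C$ with bias $O(n^{-1/2})$ and variance $O(1/l)$. The conditional mean is at least as accurate, so
$$E_v\big|V^\top(C-E_v[C|z^{j+l}])\big|^2\le c/l.\tag{8}$$

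Apply (7) and (8) with $v=0$ and $j=\tau$. Take $V$ to be first a draw from $\nu_0$ and then $\hat C_\tau$. This shows that
$$C^\top C'-\hat C_\tau^\top\hat C_\tau\to0\quad\text{in probability for }(C,C')\sim\nu_0\otimes\nu_0.\tag{9}$$

The density $d\nu_v/d\nu_0$ is the likelihood ratio of $(C,z^\tau)$ divided by that of $z^\tau$. By contiguity, it is bounded in probability when $C\sim\nu_v$. So (9) also holds under $\nu_v\otimes\nu_{v'}$ for all fixed $v,v'$.

Averaging gives $\bar C_v^\top\bar C_{v'}=\hat C_\tau^\top\hat C_\tau+o_P(1)$. Taking $v'=v$ and $v'=0$, we obtain $|\bar C_v-\hat C_\tau|=o_P(1)$ and $\chi(\nu_v)=o_P(1)$. Lemma 8 now proves the first claim.

For the second, take a polar decomposition $\hat C_{\tau-l}=O(\hat C_{\tau-l}^\top\hat C_{\tau-l})^{1/2}$, where $O^\top O=\mathrm{Id}$ and $O$ depends only on $z^{\tau-l}$. By (7) and Definition 3,
$$|\hat C_\tau-OG^{1/2}|\le c\epsilon+o_P(1).$$
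The function $\tilde S=S^{OG^{1/2}}$ equals $\tilde s_h(x,O^\top x')$, and $\|S_v-\tilde S\|_2\le c\epsilon+o_P(1)$. Since $\int S_v\bar p_v=0$, inequality (6) yields
$$\Big|\int S_v\bar p_u-\int\tilde S(\bar p_u-\bar p_v)\Big|\le(c\epsilon+o_P(1))H_{uv}.\tag{10}$$

Let $\mu(w,B)$ be the mean of $\tilde s_h$ under (2). By (A1), its gradient is Lipschitz on bounded sets. By the definition of the efficient score, the gradient at $(w^*,G^{1/2})$ is $(\tilde Ih,0)$. Put $B_v=\int O^\top C_v\,d\nu_v$. Taylor's formula and (8), with $V=O$ and $j=\tau-l$, give
$$\int\tilde S\bar p_v=\int\mu(w_v,O^\top C_v)\,d\nu_v=\mu(w_v,B_v)+o_P(n^{-1/2}).$$

Both $B_u$ and $B_v$ lie within $c\epsilon+o_P(1)$ of $G^{1/2}$. Also $\int O^\top x'\phi^\top\bar p_v=B_vN(w_v)$, so (6) gives $|B_u-B_v|\le c(H_{uv}+n^{-1/2})$. The mean value theorem for $\mu$, together with (10), now shows that
$$|Z_{uv}|\le(c\epsilon+o_P(1))(1+\sqrt nH_{uv}).$$
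Directly from (6), we also have $|Z_{uv}|\le c(1+\sqrt nH_{uv})$, so the $o_P(1)$ term may be taken bounded. Both moment bounds follow from (5) and the Cauchy–Schwarz inequality. **(End of Proof)**

The derivative of $\ell_j$ is a sum of $j$ terms, one for each observation. These terms are permuted when the observations are permuted. For a bounded symmetric function $F$ of $z^{\tau+1}$, exchangeability therefore gives
$$E_u\Big[F\,\frac\partial{\partial s}\ell_{\tau+1}(v+s\bar h)\Big]=E_u\Big[\frac{\tau+1}{\sqrt n}\,F\,S_{v+s\bar h}(z_{\tau+1})\Big].\tag{11}$$

**Step 1: comparison of the sample sizes.** Let $K_j=\mathrm{KL}(P_u^j\|P_{u+\bar h}^j)$. Integrate (11) over $s\in[0,1]$ with $F=1$ and $v=u$. For either window, Lemma 9 gives
$$EK_{\tau+1}=\frac\alpha2h^\top\tilde Ih+O(\sqrt\epsilon)+o(1).$$
From now on, use the left window. Since $K_j$ is nondecreasing in $j$, we have $E[K_m-K_{\tau+1}]\le c\sqrt\epsilon+o(1)$.

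Let $\rho$ be the increment of $\ell_j(u+\bar h)-\ell_j(u)$ from $j=\tau+1$ to $j=m$. Then $E_u[e^\rho-1-\rho]=E[K_m-K_{\tau+1}]$. Hence $\rho\to0$ in probability as $n\to\infty$ and then $\epsilon\to0$.

**Step 2: the second difference.** Put
$$\Xi_j=\ell_j(u+\bar h)-\ell_j(u)-\ell_j(\bar h)+\frac jnh^\top\tilde Ih_u.$$
By (11), $E_0[\Xi_{\tau+1}\tanh\Xi_{\tau+1}]$ equals
$$\int_0^1E_0\Big[\frac{\tau+1}n(\tanh\Xi_{\tau+1})\Big\{\sqrt n\,(S_{u+s\bar h}-S_{s\bar h})(z_{\tau+1})+h^\top\tilde Ih_u\Big\}\Big]ds.$$

We have $\ell_{\tau+1}(v)-\ell_\tau(v)=\ln(\bar p_v/\bar p_0)(z_{\tau+1})$ and $\min(1,|\ln a|)\le c|\sqrt a-1|$. So (5) gives
$$E_0(\tanh\Xi_{\tau+1}-\tanh\Xi_\tau)^2\le\frac c{\epsilon n}.$$
By Lemmas 8 and 9, the expression in braces is $o(\sqrt n)$ in $L^2$ for each $s$, and $O(\sqrt n)$ uniformly in $s$. Replacing $\tanh\Xi_{\tau+1}$ by $\tanh\Xi_\tau$ thus changes the integral by $o(1)$.

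The conditional mean of the braces given $z^\tau$ is $Z_{0,u+s\bar h}-Z_{0,s\bar h}$. Consequently,
$$\limsup_nE_0[\Xi_{\tau+1}\tanh\Xi_{\tau+1}]\le c\sqrt\epsilon.$$
Apply Step 1 at $u$ and at $0$, and let $\epsilon\to0$. This gives $\Xi_m=o_P(1)$.

**Step 3: normality.** Put $\Lambda(h)=\ell_m(\bar h)+\frac\alpha2h^\top\tilde Ih$. Step 2 gives $\Lambda(h+h')=\Lambda(h)+\Lambda(h')+o_P(1)$. Let $\Delta_n$ consist of the values of $\Lambda$ at the basis vectors. It is tight by contiguity.

Then $\Lambda(h)=h^\top\Delta_n+o_P(1)$ for rational $h$, and by (4) for all $h$. Together with $\Xi_m=o_P(1)$, this is the stated expansion. By contiguity, every limit $\Delta$ in law under $P_u$ satisfies
$$E\exp\Big\{h^\top(\Delta-\alpha\tilde Ih_u)-\frac\alpha2h^\top\tilde Ih\Big\}=1\quad\text{for all }h.$$
This identifies the normal law. **(End of Proof)**

### 4.3 Proofs of Theorems 4 and 6

We first treat Theorem 4(i) and Theorem 6 together, setting $\kappa=0$ for the hierarchical prior. In Theorem 6, $G=\Gamma^*$ by Theorem 5, whose proof does not use this subsection.

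Let $\eta=(h,\Sigma)=\sqrt n(\theta-\theta^*)$. Let $L_a(\eta)$ be the likelihood ratio of $D_a$ with $U$ integrated out, and let $\Pi$ be the posterior given $D_a$. Let $g_n(\eta)$ be the prior density of $\theta$ divided by its value at $\theta^*$.

Under the independent prior, $\Gamma$ has the Wishart density proportional to $(\det\Gamma)^{(d-K-1)/2}e^{-\operatorname{tr}\Gamma/(2\sigma^2)}$. For both priors, we therefore have:

- $g_n(\eta)\to\exp(\frac\kappa2\operatorname{tr}\Gamma^{*-1}\Sigma)$ locally uniformly;
- $g_n(\eta)\le ce^{c|\eta|}$ for $|\eta|\le c_0\sqrt n$, where $c_0>0$ is small;
- $\int g_n=e^{o(n)}$.

**Localization.** Define the following statistics of $D_a$:
$$\bar T=\frac1m\sum_iT(x_i),\qquad\tilde C=\frac1m\sum_ix_i'\phi(x_i)^\top,\qquad\tilde\Gamma=\tilde C^\top\tilde C-\frac d{m^2}\sum_i\phi(x_i)\phi(x_i)^\top.$$
Given $C$ and the pairs $(x_i,y_i)$, the matrix $\tilde C$ has independent Gaussian rows and mean $Cm^{-1}\sum_ie_{y_i}\phi(x_i)^\top$. Apply Hoeffding's inequality to the sample means and Bernstein's inequality to the Gaussian quadratic form, using $d=O(n)$. For every $\theta$ and $0<t\le1$, with probability at least $1-ce^{-nt^2/c}$,
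$$|\bar T-E_wT|\le t,\qquad|\tilde\Gamma-\Gamma|\le c(1+|\Gamma|)(t+|w-w^*|).$$

Let $V=|\bar T-E_{w^*}T|+|\tilde\Gamma-\Gamma^*|$. For $t$ below a fixed constant, the event $V>t$ has probability at most $ce^{-nt^2/c}$ under $\theta^*$. The event $V\le t$ has the same bound under every $\theta$ with $|\theta-\theta^*|\ge c_1t$, for a suitable $c_1$.

For $|\eta|>R$, use this bound with $t=\min(|\eta|/\sqrt n,c_0)/c_1$, and integrate against $g_n$ on the event $V\le R/(c_1\sqrt n)$. Fubini's theorem and Markov's inequality give
$$\Pr\Big(\int_{|\eta|>R}L_ag_n>e^{-R^2/c}\Big)\le ce^{-R^2/c},\qquad1\le R\le c_0\sqrt n.$$

By (4) and Jensen's inequality, the negative part of $\ln\int_{|\eta|\le1}L_ag_n$ has a bounded fourth moment. Since $|h|\le c\sqrt n$ on $W$, it follows that
$$E\,\Pi(|\eta|>R)\le cR^{-8}\quad(1\le R\le c_0\sqrt n),\qquad E\int|h|^4d\Pi\le c.\tag{12}$$

**Shape of the posterior.** By the right invariance of $\pi_n$, the law of $C(\mathrm{Id}+A/\sqrt n)$ depends on $A$ only through its Gram matrix. This matrix is $\Gamma^*+\Sigma(A)/\sqrt n+O(1/n)$, where $\Sigma(A)=A^\top\Gamma^*+\Gamma^*A$ ranges over all symmetric matrices. The $O(1/n)$ term is negligible by (4). With $\Sigma_h=\Sigma(A(h))$, Theorem 7 gives
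$$L_a(h,\Sigma+\Sigma_h)=L_a(0,\Sigma)\exp\Big(h^\top\Delta_n-\frac\alpha2h^\top\tilde Ih\Big)+o_P(1).$$

Contiguous likelihood ratios are uniformly integrable, and $\Delta_n$ is tight. We may therefore integrate this relation over bounded sets. The shift $\Sigma\mapsto\Sigma+\Sigma_h$ preserves volume and multiplies the limit of $g_n$ by $e^{\kappa\gamma^\top h}$. Together with (12), this proves the Bernstein–von Mises property
$$\Big\|\Pi(h\in\cdot)-\mathcal N\big((\alpha\tilde I)^{-1}(\Delta_n+\kappa\gamma),(\alpha\tilde I)^{-1}\big)\Big\|_{TV}=o_P(1).\tag{13}$$

**The error.** Let $L_X(h)$ and $L_{XY}(h)$ be the likelihood ratios of the initial data without and with labels. Then $nD_a(n)=E\mathcal R_n$, where
$$\mathcal R_n=\ln\int L_X\,d\Pi-\ln\int L_{XY}\,d\Pi.$$
Both ratios have mean one and are independent of $D_a$. Replacing $\Pi$ by the normal law in (13), restricted to $W$, thus changes each integral by $o_P(1)$.

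Local asymptotic normality of the initial data (van der Vaart, 1998, Chapter 7) and Gaussian integration show that $\mathcal R_n$ converges in law to
$$\Phi_\alpha(G)+\tfrac12(\xi_X+\kappa\gamma)^\top J_X^{-1}(\xi_X+\kappa\gamma)-\tfrac12(\xi_{XY}+\kappa\gamma)^\top J_{XY}^{-1}(\xi_{XY}+\kappa\gamma).\tag{14}$$
Here $\xi_X\sim\mathcal N(0,J_X)$ and $\xi_{XY}\sim\mathcal N(0,J_{XY})$. The mean of (14) is $\Phi_\alpha(G)+\kappa^2Q$.

It remains to check uniform integrability. Since $Ee^{-\mathcal R_n}=1$, we have $\Pr(\mathcal R_n<-t)\le e^{-t}$. In the other direction, Jensen's inequality gives
$$\mathcal R_n\le\ln\int L_X\,d\Pi+\int|\ln L_{XY}|\,d\Pi.$$
The first term exceeds $t$ with probability at most $e^{-t}$. The second is bounded in $L^2$ by (12), because $E(\ln L_{XY}(h))^2\le c(|h|^2+|h|^4)$. This proves both error formulas.

For the uniformity in Theorem 4(i), let the true parameter be $\theta^*+\eta_n/\sqrt n$ with $\eta_n$ convergent, and take all likelihood ratios relative to this point. The moment bounds hold with the same proofs, and (13) holds by contiguity. By Theorem 7, the recentered statistics have the same limit laws as before, so the limit (14) is unchanged.

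**Positivity of $Q$.** If $Q=0$, then $h=J_X^{-1}\gamma$ lies in $\ker\Omega$. For such $h$, the score $h^\top s_w$ depends only on $x$ and is orthogonal to $s_B$. Hence $A(h)=0$ and $\gamma^\top J_X^{-1}\gamma=0$, so $\gamma=0$.

For the example, let $\dot r$ be the derivative of $(p(k|x,w))_k$ in the direction $h$. As $B\to0$, we have in $L^2$
$$s_B=t\,r^\top+O(|B|),\qquad h^\top s_w=h^\top\nabla\ln p(x|w^*)+t^\top B\dot r+O(|B|^2).$$
Also $E[s_B|x]=0$. The normal equations therefore give $A(h)\to-E[\dot rr^\top](E[rr^\top])^{-1}$ as $\Gamma^*$ shrinks along a ray. For $K=2$, the trace of this limit is $-\mathrm{Cov}(r_1,\dot r_1)/\mathrm{Var}(r_1)$.

In the Gaussian mixture, $\operatorname{logit}r_1$ is affine in $x$, and its two coefficients can be varied freely. Choose $h$ so that $\dot r_1=r_1r_2(\operatorname{logit}r_1-\operatorname{logit}a_1^*)$. Then $\mathrm{Cov}(r_1,\dot r_1)=E[(r_1-a_1^*)\dot r_1]>0$. This completes the proof of Theorem 6.

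**The lower bound.** Draw $h$ uniformly from the ball of radius $R$. Generate the initial data at $w^*+h/\sqrt n$ and $D_a$ from $P_{\bar h}$. The corresponding $\theta$ lies within $cR/\sqrt n$ of $\theta^*$.

The average error of any method is at least that of the Bayes rule for this prior. The loss $\ln(q/p)$ of the Bayes rule is the log ratio of the posterior densities of $h$ with and without $Y^n$, evaluated at the true $h$.

By Theorem 7, these posteriors are asymptotically normal laws with precisions $J_{XY}$ and $J_X$, conditioned on the ball. Their centers are within $O_P(1)$ of the true $h$, so the effect of the conditioning vanishes as $R\to\infty$. The iterated limit in law of the loss is thus (14) with $\kappa=0$. The loss is below $-t$ with probability at most $e^{-t}$, so Fatou's lemma applies to both limits. This proves Theorem 4(ii). **(End of Proof)**

### 4.4 Proof of Theorem 5

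Let $j=\lfloor\beta n\rfloor$. If $\delta=0$, the estimator $\tilde C$ based on $j$ points has mean squared error $O(d/n)\to0$. Hence $\hat C_j-C\to0$ and $G=\Gamma^*$.

If $\delta=\infty$, note that the mutual information of $C$ and $z^j$ is $O(n)$. For a fixed bounded $V$, the variable $\operatorname{tr}V^\top C$ is centered and sub-Gaussian with variance parameter $O(1/d)$. The Donsker–Varadhan inequality gives
$$E|\hat C_j|^2=E\operatorname{tr}\hat C_j^\top C\le c\sqrt{n/d}\to0.$$
In the rest of the proof, $0<\delta<\infty$.

**The leading term of the free energy.** We use Corollary 1 of Reeves (2020), restated in terms of divergences.

> Let the $N$ rows of a matrix $X$, each paired with side information, be i.i.d. with finite fourth moments. For $R\succeq0$, let $\mathcal D(R)$ be the divergence, given the side information, of $R^{1/2}X_1+\xi$ from standard Gaussian noise $\xi$. For $S\succeq0$, the corresponding divergence of $N^{-1/2}(X\otimes X)S^{1/2}+\text{noise}$, divided by $N$, converges to
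> $$\max_{0\preceq Q'\preceq EX_1X_1^\top}\ \inf_{R\succeq0}\big\{\mathcal D(R)-\tfrac12\operatorname{tr}RQ'+\tfrac12\operatorname{tr}S(Q'\otimes Q')\big\}.$$

We also use two standard facts about Gaussian channels (Wu and Verdú, 2012; Reeves, 2020).

- $\mathcal D$ is convex, and $2\nabla\mathcal D$ is the second-moment matrix of the posterior mean.
- Replacing a signal $V$ by a coupled signal $V'$ changes the divergence by at most $c(\|V\|+\|V'\|)\|V-V'\|$, where the norms are $L^2$ norms.

Suppose we observe $Cv_i+\xi_i$ for $i\le j$, where the $v_i\in\mathbb R^K$ are bounded and i.i.d. with side information. Let $\psi_v$ be the function $\mathcal D$ of $v_i$. Apply the cited result to rows $(v,0)$ and $(0,\zeta)$, where $\zeta\sim\mathcal N(0,\Gamma^*)$. The two types occur in the proportion $\beta:\delta$, and the type is revealed. Choose $S$ so that the signals are $v^\top\zeta/\sqrt{\delta n}$. By the second fact, fixing the numbers of rows and replacing the Gaussian matrix by $\sqrt d\,C$ costs $o(n)$.

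Only the diagonal blocks enter $\mathcal D$ and the last term, so $Q'$ and $R$ may be taken block diagonal. After rescaling, the expression to be optimized is
$$\beta\big\{\psi_v(R_1)-\tfrac12\operatorname{tr}(R_1-G)Q_1\big\}+\frac\delta2\big\{\operatorname{tr}R_2(\Gamma^*-G)-\ln\det(\mathrm{Id}+\Gamma^*R_2)\big\}.$$
By convexity, optimizing over $R_1$ and $Q_1$ turns the first braces into $\psi_v(G)$. The infimum of the second braces over $R_2$ is $\omega(G)$. The divergence divided by $n$ therefore converges to
$$\max_{0\preceq G\prec\Gamma^*}\Big\{\beta\psi_v(G)+\frac\delta2\omega(G)\Big\}.\tag{15}$$
For $v=e_y$ with side information $x$, this is $\max\Psi_\beta$.

**Uniqueness.** We follow an idea of Chen et al. (2022, Proposition 3.9). Add the observation $\sqrt n\,CH^{1/2}+\text{noise}$, which is equivalent to adding rows with known $v_i$. The limit (15) becomes
$$f(H)=\max_G\{\Psi_\beta(G)+\tfrac12\operatorname{tr}HG\}.$$
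At finite $n$, the gradient in $H$ is $\frac12E\hat C^\top\hat C$, which is nondecreasing in $H$. Hence $f(H+H')-f(H)\ge f(H')-f(0)$ for $H,H'\succeq0$.

At a point $H\succ0$ where the convex function $f$ is differentiable, the maximizer thus dominates every maximizer of $\Psi_\beta$. Letting $H\to0$ through such points shows that $\Psi_\beta$ has a greatest maximizer.

The function $\max\Psi_\beta$ is convex in $\beta$, so it is differentiable outside a countable set. At such $\beta$, all maximizers have the same value of $\psi$, and hence of $\omega$. Since $\omega$ is strictly decreasing in the semidefinite order, the maximizer is unique. We call it $G(\beta)$.

**Concentration.** Fix such a $\beta$ and a $K\times K$ matrix $B$. Let $v_i=e_{y_i}+sB\phi_i$, where $\phi_i=\phi(x_i)$. A shift that is known given $x$ does not change the mutual information in the single-row channel, so
$$\psi_v(G)=\psi(G)+s\operatorname{tr}GB+O(s^2).$$
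By uniqueness, (15) has derivative $\beta\operatorname{tr}G(\beta)B$ at $s=0$.

For candidate values $(C',y')$, put $v_i'=e_{y_i'}+sB\phi_i$ and
$$\mathcal H_s=\sum_{i\le j}\big\{(Cv_i+\xi_i)^\top C'v_i'-\tfrac12|C'v_i'|^2\big\}.$$
Let $\mathcal F(s)$ be the logarithm of the average of $e^{\mathcal H_s}$, with $C'$ drawn from the law of $C$ and $y_i'$ from $q(y|x_i)$. Its mean is the divergence considered in (15).

By rotation invariance, we may fix $C$. Deleting one observation changes $\mathcal F(s)$ by the logarithm of an average of $g(\zeta)$ over bounded $\zeta$. This has a bounded second moment, as in Lemma 8. By the Efron–Stein inequality, $\mathcal F(s)/n$ converges to (15) in probability.

Now $\mathcal H_s-\mathcal H_0=s\mathcal L+O(ns^2)$, where
$$\mathcal L=\sum_i(x_i'-C'e_{y_i'})^\top C'B\phi_i+\sum_i(C'e_{y_i'})^\top CB\phi_i.$$
Draw $(C',y')$ from the posterior at $s=0$. The logarithm of the posterior mean of $e^{s\mathcal L}$ is $\mathcal F(s)-\mathcal F(0)+O(ns^2)$. Chernoff's bound, with small $s$ of both signs, gives $\mathcal L/n\to\beta\operatorname{tr}G(\beta)B$ in probability.

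The triple $(z^j,C',y')$ has the same law as $(z^j,C,y)$. Thus the first sum in $\mathcal L$ is $O_P(\sqrt n)$, and $j^{-1}\sum_i\phi_ie_{y_i'}^\top\to\mathrm{Id}$. Since $B$ is arbitrary, $C'^\top C\to G(\beta)$ in probability. Taking conditional means given $z^j$ yields $\hat C_j^\top\hat C_j\to G(\beta)$. By the remark after Definition 3, $G(\alpha)$ is the learned Gram matrix for almost every $\alpha$.

**The fixed point.** We have $2\nabla\psi=P$ and $P(G)\succeq E[rr^\top]\succ0$. Optimality in positive semidefinite directions gives
$$(\Gamma^*-G)^{-1}\succeq\Gamma^{*-1}+(\alpha/\delta)P(G).$$
Hence $G\succ0$, the maximizer is interior, and equality holds. Lemma 2 gives (3). **(End of Proof)**

## 5 Discussion

### 5.1 Interpretation of the Theorems

The dimension $d$ and the prior $\pi_n$ affect the optimal error only through $G$. The additional data are worth exactly as much as a data set of the same size with $K$ new features, whose unknown centers have Gram matrix $G$.

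The three inequalities in (3) describe the trade-off. Complexity has a positive price when $d$ is proportional to $n$. This price is smaller than the value of the new features, however large the ratio $d/n$. The additional data are also useful without those features. When $d/n\to\infty$ and $\pi_n$ is uniform, the lower bound is $\Phi_\alpha(0)$, so nothing is lost by discarding the features.

The harm in Theorem 6 is therefore caused by the prior. Under the independent prior, the log density of $\Gamma$ has a slope of order $d$ at $\Gamma^*$. The map $A(h)$ transmits this slope to the shared parameter, producing a bias of order $d/n$. Placing a fixed prior directly on $\Gamma$ removes the bias.

### 5.2 Comparison with Former Studies

For fixed $d$, $\tilde I(\Gamma^*)$ is the matrix $\tilde A_{22}^{-1}$ of Yamazaki (2016). Under the hierarchical prior with uniform $\pi_n$, that paper's formula remains valid for all $d=o(n)$. In the proportional regime of Theorem 5, it lies strictly below the local minimax error.

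Bias at dimension $\sqrt n$ is familiar from other problems with many nuisance parameters (Cattaneo et al., 2019). Hahn (2019) illustrated harm from side data caused by a nuisance prior, and Chandra et al. (2023) showed that Bayesian clustering can degenerate as the dimension grows with $n$ fixed. Lee and Deb (2026) studied the Fisher information of hyperparameters in high-dimensional linear regression. Theorem 7 and (13) identify the efficient information when the nuisance parameter remains inconsistent, and they need no product structure in its prior.

The proof of Theorem 7 borrows the leave-one-out idea of the cavity method (Talagrand, 2011), the randomization of the amount of data (Montanari, 2008), and sample splitting (Schick, 1986). The variational formula (15) is a special case of Reeves's result. The principle that differentiability of the free energy yields concentration appears in Chen and Issa (2025), for models with a positive definite Gaussian side channel.

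### 5.3 Scope of the Results

The new features are Gaussian with known covariance, and the initial model is regular. For nonuniform $\pi_n$, the existence of the learned Gram matrix is an assumption. Attainment of the lower bound by the hierarchical prior is proved for $d=O(n)$. The values of $\alpha$ excluded in Theorem 5 include any phase transitions at which $G(\alpha)$ jumps. We have not considered the cost of computing the posterior.

## 6 Conclusion

We determined the trade-off between additional data and model complexity when the additional data carry many new Gaussian features. The optimal error is the fixed-dimensional formula evaluated at the learned Gram matrix. A hierarchical prior attains it up to dimensions proportional to the sample size, while an independent prior can turn the benefit into harm at dimensions of order $\sqrt n$.
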